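\documentclass[twocolumn,aps,prl,amsmath,amssymb,floatfix]{revtex4-1}
\usepackage{bm}
\usepackage{hyperref}

\newcommand{\eg}{\epsilon_g}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bx}{\bm{\xi}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bt}{\bm{\theta}}

\begin{document}

\title{Scaling Proof of the Power Law in Over-realizable On-line Learning
for Soft Committee Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A student network with more hidden units than its teacher can reach zero
generalization error, but it may do so slowly. For a suitably normalized soft
committee machine at small learning rate, Richert, Worschech, and Rosenow found
that the error decays as the inverse square of the training time. They derived
this law from a self-consistent solution of truncated mode equations for two
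teacher and four student nodes. We prove it without solving any mode equations,
by applying Euler's identity to the generalization error and expanding one
square. The proof covers any number of teacher nodes and any integer degree of
over-realization, and it identifies the exceptional initial conditions. A short
further step gives the asymptotic form of the student vectors found by these
authors.
\end{abstract}

\maketitle

Statistical mechanics describes the training of a neural network through a few
order parameters, most often in a scenario where a student network learns from
examples labeled by a teacher \cite{Engel}. For on-line learning in two-layer
networks these parameters obey closed differential equations
\cite{Biehl,Saad,Goldt}. If student and teacher are soft committee machines of
equal width, the final approach to perfect learning is exponential \cite{Saad}.

Surplus hidden units can slow this approach down. Richert, Worschech, and
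Rosenow \cite{RWR} normalized the outputs so that several student nodes can share
one teacher node, and found a generalization error $\eg\propto\alpha^{-2}$ after
$\alpha$ examples per input dimension. Their derivation treats two teacher and
four student nodes within a symmetric ansatz. It diagonalizes the linearized
equations of motion, expands the nonlinear terms to third order, and makes a
trial solution self-consistent with the help of exponential integrals. We know
of no rigorous proof for this model. Algebraic rates have been proved for a
single ReLU teacher node \cite{XuDu}, building on Ref.~\cite{Zhou}, and for
quadratic activations \cite{Martin}. Minima with quartic growth have also been
studied for adaptive step sizes \cite{Davis}. For general analytic gradient
flows, deep theorems provide a limiting direction \cite{KMP} and, if convergence
is not exponential, a power law with some rational exponent \cite{ChoiHung}.

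Here we obtain the result of Ref.~\cite{RWR} by elementary calculus, using none
of these theorems. We compare the generalization error with the fourth power of
the spread among students that share a teacher node. The ratio of the two is
monotone up to an integrable correction, and the power law follows from its
convergence. Several ingredients have a history. The ratio of a potential to a
power of the distance from its critical point goes back to Thom and is central
in Ref.~\cite{KMP}. Testing the gradient against the displacement from a minimum
is done in Refs.~\cite{Zhou,XuDu}, and Ref.~\cite{XuDu} follows the spread of the
students to obtain a lower bound. Our two linear independence arguments are of
the kind used for uniqueness of network weights \cite{Sussmann} and for strong
identifiability of mixtures \cite{Chen}. What makes the proof short is that,
with the spread in the denominator, a single square accounts for the soft and
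the fast modes together.

We consider the model of Ref.~\cite{RWR}. The teacher has orthonormal vectors
$\bB_1,\dots,\bB_M\in\mathbb{R}^N$, the student has vectors
$\bJ=(\bJ_1,\dots,\bJ_K)$, and $Z=K/M$. For an input $\bx$ their outputs differ by
\begin{equation}\label{r}
r=\frac{1}{\sqrt M}\Big[\frac1Z\sum_{k=1}^K g(\bJ_k\cdot\bx)
-\sum_{m=1}^M g(y_m)\Big],
\end{equation}
where $y_m=\bB_m\cdot\bx$ and $g(x)=\mathrm{erf}(x/\sqrt2)$. The generalization
error is $\eg=\frac12\langle r^2\rangle$, averaged over standard Gaussian inputs.
Each example changes $\bJ_i$ by $(\eta/N)\delta_i\bx$, where
$\delta_i\bx=-\nabla_{\bJ_i}r^2/2$. In the thermodynamic limit, the overlaps
$R_{in}=\bJ_i\cdot\bB_n$ and $Q_{ik}=\bJ_i\cdot\bJ_k$ evolve according to
\cite{Saad,Goldt}
\begin{subequations}\label{RQ}
\begin{align}
\frac{dR_{in}}{d\alpha}&=\eta\langle\delta_i y_n\rangle ,\\
\frac{dQ_{ik}}{d\alpha}&=\eta\langle(\delta_i\bJ_k+\delta_k\bJ_i)\cdot\bx\rangle
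+\eta^2\langle\delta_i\delta_k\rangle .
\end{align}
\end{subequations}
The power law of Ref.~\cite{RWR} concerns these equations to first order in
$\eta$, so we drop the last term. Since
$\langle\delta_i\bx\rangle=-\nabla_{\bJ_i}\eg$, Eqs.~\eqref{RQ} then describe
exactly the overlaps of vectors that follow the gradient flow
\begin{equation}\label{flow}
\dot{\bJ}=-\nabla\eg ,\qquad \dot\epsilon_g=-|\nabla\eg|^2 ,
\end{equation}
in the time $t=\eta\alpha$. Any initial overlaps can be realized in $K+M$
dimensions, so we study Eq.~\eqref{flow} at fixed finite $N$. As $g$ and all its
derivatives are bounded, we may differentiate under the average, and the flow
exists for all times.

We call $\bJ^*$ a \emph{replicating state} if the students form $M$ groups $G_m$
of $Z$ members each, with $\bJ^*_k=\bB_m$ for $k\in G_m$. Relative to such a state
we write
\begin{equation}\label{split}
\bJ_k=\bB_m+\bv_m+\bu_k\quad(k\in G_m),\qquad \sum_{k\in G_m}\bu_k=0 .
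\end{equation}
This is an orthogonal decomposition $\bJ-\bJ^*=\bu+\bv$ in $\mathbb{R}^{NK}$ into
the spread $\bu$ within the groups and the shift $\bv$ of their centers. The
corresponding projections of the gradient are $\nabla_u$ and $\nabla_v$. For
$M=2$, $K=4$ and $\bJ^*=(\bB_1,\bB_1,\bB_2,\bB_2)$, the ansatz of Ref.~\cite{RWR}
is that the students lie in the teacher plane, with coordinates
\begin{equation}\label{ansatz}
\begin{aligned}
\bJ_1&=(1+\lambda_1,\lambda_2), & \bJ_2&=(1+\lambda_3,\lambda_4),\\
\bJ_3&=(\lambda_2,1+\lambda_1), & \bJ_4&=(\lambda_4,1+\lambda_3).
\end{aligned}
\end{equation}

We prove the following. \emph{There is an $\epsilon_0>0$ such that every solution
of Eq.~\eqref{flow} whose error falls below $\epsilon_0$ has these properties.}

(i) \emph{$Z$ is an integer, and $\bJ$ converges to a replicating state $\bJ^*$.}

(ii) \emph{If $\bu(0)\neq0$, there is a constant $A>0$ such that}
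\begin{equation}\label{law}
t^2\eg\to A,\qquad t|\bu|^2\to 8A,\qquad |\bv|=O(1/t).
\end{equation}
\emph{If $\bu(0)=0$, the error decays exponentially.}

(iii) \emph{If $\bu(0)\ne0$ within the ansatz \eqref{ansatz}, then the vectors
$\sqrt t\,\bu$ and $t\bv$ converge.}

Thus for $K>M$ the power law holds unless the members of every group start out
identical, whereas for $K=M$ we always have $\bu=0$. Below, $c$ and $C$ are
positive constants that may change from line to line.

We begin by locating the states of small error. We use the fact that Gaussians
$e^{-bs^2}$ with distinct $b$ are linearly independent on $s>0$, even with
polynomial coefficients, because the most slowly decaying term of a combination
cannot be canceled as $s\to\infty$. Take any sequence of student networks with
$\eg\to0$. Along a subsequence, each $\bJ_k$ either converges, or diverges with a
limiting direction $\bm e_k$, in which case $g(\bJ_k\cdot\bx)$ tends to
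$\mathrm{sgn}(\bm e_k\cdot\bx)$ for $\bm e_k\cdot\bx\neq0$. By bounded convergence
and continuity, the limit of $r$ vanishes off the hyperplanes
$\bm e_k\cdot\bx=0$. We evaluate it on a ray $s\bx$ and differentiate with respect
to $s>0$. The sign functions drop out, leaving
\begin{equation}
{\sum_k}'(\bJ_k\cdot\bx)\,e^{-s^2(\bJ_k\cdot\bx)^2/2}
=Z\sum_m y_m\,e^{-s^2y_m^2/2},
\end{equation}
where the primed sum runs over the finite limits $\bJ_k$. For $\bx$ outside
finitely many hyperplanes, the $y_m^2$ are distinct and nonzero, and
$(\bJ_k\cdot\bx)^2=y_m^2$ only if $\bJ_k=\pm\bB_m$. If $n_m^\pm$ of the limits equal
$\pm\bB_m$, independence gives $n_m^+-n_m^-=Z$. There are only $MZ$ students, so
$n_m^+=Z$ and the limit is a replicating state. Hence, for small $\epsilon_0$, the
set $\eg<\epsilon_0$ lies in arbitrarily small disjoint balls around the finitely
many replicating states, and it is empty if $Z$ is not an integer. Since $\eg$
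never increases, a trajectory that enters this set stays in one ball.

Inside this ball we count $\bu$ with weight one and $\bv$ with weight two, and
put $\ell=(|\bu|^4+|\bv|^2)^{1/4}$. In the Taylor expansion of $r$, the terms of
weight one cancel by Eq.~\eqref{split}. Using $g''(y)=-yg'(y)$, the leading part
is the one of weight two,
\begin{equation}\label{r0}
r_0=\sum_m\frac{g'(y_m)}{\sqrt M}\Big[\bv_m\cdot\bx
-\frac{y_m}{2Z}\sum_{k\in G_m}(\bu_k\cdot\bx)^2\Big].
\end{equation}
The expansion of $\eg$ therefore consists of the polynomial
$E(\bu,\bv)=\frac12\langle r_0^2\rangle$ of weight four and of monomials of weight
at least five. By Taylor's theorem, $\Delta=\eg-E$ satisfies
\begin{equation}\label{rem}
\Delta=O(\ell^5),\quad \nabla_u\Delta=O(\ell^4),\quad \nabla_v\Delta=O(\ell^3).
\end{equation}
We do not need the coefficients of $E$, only its positivity. If $E=0$, then $r_0$
vanishes for all inputs. On a ray $s\bx$ with distinct $y_m^2$, the factors
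$g'(sy_m)$ are distinct Gaussians, so each bracket in Eq.~\eqref{r0} vanishes as a
polynomial in $s$. Its linear and cubic coefficients vanish for a dense set of
$\bx$, which forces $\bv_m=0$ and, since the cubic one contains a sum of squares,
all $\bu_k=0$. The scaling $E(s\bu,s^2\bv)=s^4E(\bu,\bv)$ and compactness of the
surface $\ell=1$ now give $c\ell^4\le E\le C\ell^4$.

For $\epsilon_0$ small enough, we arrive at three estimates:
\begin{subequations}\label{three}
\begin{gather}
c(|\bu|^4+|\bv|^2)\le\eg\le C(|\bu|^4+|\bv|^2),\label{size}\\
(\bu+2\bv)\cdot\nabla\eg=4\eg+O(\eg^{5/4}),\label{euler}\\
|\nabla_u\eg|\le C|\bu|\,\eg^{1/2}.\label{force}
\end{gather}
\end{subequations}
The first two follow from Eq.~\eqref{rem}, the bounds on $E$, and Euler's identity
$(\bu+2\bv)\cdot\nabla E=4E$. The third says that nearby students feel nearly the
same force, and it holds for all $\bJ$. Indeed, for $k\in G_m$ the $k$-th block of
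$\nabla_u\eg$ is
\[
\frac{\sqrt M}{KZ}\sum_{l\in G_m}
\big\langle r\,[g'(\bJ_k\cdot\bx)-g'(\bJ_l\cdot\bx)]\,\bx\big\rangle .
\]
The bracket is bounded by $C|\bu||\bx|$, and the Cauchy-Schwarz inequality gives
Eq.~\eqref{force}.

We now turn to the dynamics. Since $|\bu+2\bv|\le C\eg^{1/4}$, Eq.~\eqref{euler}
implies $|\nabla\eg|\ge c\,\eg^{3/4}$, an inequality of {\L}ojasiewicz type. Hence
$\dot\epsilon_g\le-c\,\eg^{3/2}$, and
\begin{equation}\label{upper}
\eg=O(t^{-2}),\qquad \ell=O(t^{-1/2}).
\end{equation}
This proves (i). By Eq.~\eqref{force} we have $|\dot{\bu}|\le C|\bu|$ at all times,
so $\bu$ vanishes either always or never. If it vanishes, then
$|\bu+2\bv|\le C\eg^{1/2}$, and the same argument gives
$\dot\epsilon_g\le-c\,\eg$. This is the exponential case of (ii).

Otherwise, the spread shrinks at the relative rate
\[
\kappa=-\frac{d}{dt}\ln|\bu|=\frac{\bu\cdot\nabla\eg}{|\bu|^2}=O(\eg^{1/2}).
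\]
The central step is to expand one square. Using $\bu\cdot\bv=0$ and
$\kappa|\bu|^2=\bu\cdot\nabla\eg$, and then Eqs.~\eqref{three}, we find
\begin{align}
0&\le|\nabla\eg-\kappa(\bu+\bv)|^2\nonumber\\
&=|\nabla\eg|^2-\kappa\,(\bu+2\bv)\cdot\nabla\eg+\kappa^2|\bv|^2\nonumber\\
&=-\dot\epsilon_g-4\kappa\eg+O(\eg^{7/4}).\label{square}
\end{align}
After division by $\eg$, and with Eq.~\eqref{upper}, this reads
\begin{equation}\label{mono}
\frac{d}{dt}\ln\frac{\eg}{|\bu|^4}\le Ct^{-3/2}.
\end{equation}
Thus $\ln(\eg/|\bu|^4)+2Ct^{-1/2}$ is nonincreasing at late times. It is bounded
below by Eq.~\eqref{size}, so
\begin{equation}\label{Gamma}
\eg/|\bu|^4\to\Gamma,\qquad 0<\Gamma<\infty .
\end{equation}
Equation~\eqref{size} now shows that $|\bv|=O(|\bu|^2)$. Therefore
$W=|\bu|^2+2|\bv|^2$ satisfies $W/|\bu|^2\to1$, and by Eq.~\eqref{euler}
\begin{equation}
\frac{d}{dt}\frac1W=\frac{2(\bu+2\bv)\cdot\nabla\eg}{W^2}\to8\Gamma .
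\end{equation}
Hence $t|\bu|^2\to1/(8\Gamma)$, and Eq.~\eqref{law} follows with
$A=1/(64\Gamma)$. This completes the proof of the power law (ii).

To obtain the individual amplitudes (iii), we restrict $\eg$ and $E$ to the
ansatz \eqref{ansatz}. The flow preserves it, because it is the fixed space of two
orthogonal symmetries of $\eg$: reflection in the teacher plane, and exchange of
the two teacher directions together with the two student pairs. The spread $\bu$
now ranges over a plane. As $E$ has weight four and $E(0,\bv)>0$ for $\bv\ne0$, we
can write
\begin{equation}
E=\tfrac12\,\bz\cdot H\bz+P(\bu),\qquad \bz=\bv-\bh(\bu),
\end{equation}
with a constant positive definite matrix $H$ and homogeneous polynomials $\bh$
and $P$ of degrees two and four. Equations~\eqref{rem}, \eqref{force} and
\eqref{upper} give $\dot{\bz}=-H\bz+O(t^{-3/2})$, so $\bz=O(t^{-3/2})$ by variation
of constants. Inserting this into Eq.~\eqref{rem} yields
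\begin{equation}\label{reduced}
\eg=P(\bu)+O(t^{-5/2}),\quad \dot{\bu}=-\nabla P(\bu)+O(t^{-2}).
\end{equation}
By the first relation and Eq.~\eqref{Gamma}, the direction $\bt=\bu/|\bu|$
satisfies $P(\bt)\to\Gamma$. On the unit circle $P$ is a trigonometric polynomial.
If it is not constant, it equals $\Gamma$ at only finitely many points, and the
continuous curve $\bt(t)$ converges to one of them. If it is constant, then
$\nabla P$ is radial and the second relation gives $|\dot{\bt}|=O(t^{-3/2})$, so
$\bt$ again converges. Thus $\sqrt t\,\bu$ has a limit $\bu_\infty\neq0$, and
$t\bv\to\bh(\bu_\infty)$, which proves (iii). In the original variables,
\begin{equation}\label{lambda}
\begin{aligned}
\tfrac12(\lambda_1-\lambda_3,\lambda_2-\lambda_4)
&=\frac{(c_2,c_4)+o(1)}{\sqrt\alpha},\\
\tfrac12(\lambda_1+\lambda_3,\lambda_2+\lambda_4)
&=\frac{(c_1,c_3)+o(1)}{\alpha},
\end{aligned}
\end{equation}
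with $(c_2,c_4)\ne0$. These are the leading terms of the soft and fast modes that
make up the asymptotic solution, Eq.~(11), of Ref.~\cite{RWR}.

Although the proof evaluates no Gaussian integral, a few moments allow a direct
comparison with Ref.~\cite{RWR}. With $\bv_1=(p,q)$ and $\bu_1=(a,b)$,
Eq.~\eqref{r0} gives
\begin{align*}
\pi E(0,\bv)&=\frac{p^2}{3\sqrt3}+\frac{pq}{2}+\frac{q^2}{\sqrt3},\\
-\pi\,\partial_pE(\bu,0)&=\frac{a^2+b^2}{3\sqrt3}+\frac{ab}{4}.
\end{align*}
Since $|\bv|^2=4(p^2+q^2)$, the first line shows that $-\eta H$ has eigenvalues
$\eta(\pm\sqrt{129}-8\sqrt3)/(72\pi)$, which are the fast rates found there. The
second line is positive for $\bu\ne0$, so $\bh(\bu_\infty)\neq0$ and
$(c_1,c_3)\ne0$ as well.

One can also go beyond Ref.~\cite{RWR} and remove the ansatz from (iii), since it
was needed only for the convergence of $\bt$. The theorem of Ref.~\cite{KMP}
states that $(\bJ-\bJ^*)/|\bJ-\bJ^*|$ has a limit along any nonconstant gradient
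trajectory of a real analytic function that converges to $\bJ^*$. The function
$\eg$ is analytic by its closed form \cite{Saad}, and $|\bv|=O(|\bu|^2)$, so $\bt$
converges for all $M$ and $Z\geq2$ whenever $\bu(0)\neq0$. Only this extension
relies on that theorem.

In conclusion, the $\alpha^{-2}$ law of over-realizable soft committee machines
follows from the three static estimates \eqref{three} and the square
\eqref{square}. Every trajectory that reaches a small enough error ends with
equally many students on each teacher node, and it obeys the power law unless
the students of every group coincide from the start. Like the derivation in
Ref.~\cite{RWR}, the proof concerns the final stage of learning from a noiseless
teacher to first order in $\eta$, and it does not address the escape from the
symmetric plateau. It also yields the parameter-free relation
$\eg\simeq|\bu|^2/(8\eta\alpha)$, by which the asymptotic generalization error can
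be read off from the student alone.

\begin{thebibliography}{99}

\bibitem{Engel} A. Engel and C. Van den Broeck, \emph{Statistical Mechanics of
Learning} (Cambridge University Press, Cambridge, 2001).

\bibitem{Biehl} M. Biehl and H. Schwarze, \emph{Learning by on-line gradient
descent}, J. Phys. A \textbf{28}, 643 (1995).

\bibitem{Saad} D. Saad and S. A. Solla, \emph{On-line learning in soft committee
machines}, Phys. Rev. E \textbf{52}, 4225 (1995).

\bibitem{Goldt} S. Goldt, M. S. Advani, A. M. Saxe, F. Krzakala, and
L. Zdeborov\'a, \emph{Dynamics of stochastic gradient descent for two-layer neural
networks in the teacher-student setup}, arXiv:1906.08632 (2019).

\bibitem{RWR} F. Richert, R. Worschech, and B. Rosenow, \emph{Soft mode in the
dynamics of over-realizable on-line learning for soft committee machines},
arXiv:2104.14546 (2021); Phys. Rev. E \textbf{105}, L052302 (2022). Equation
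numbers refer to the preprint of April 2021.

\bibitem{XuDu} W. Xu and S. S. Du, \emph{Over-parameterization exponentially slows
down gradient descent for learning a single neuron}, arXiv:2302.10034 (2023).

\bibitem{Zhou} M. Zhou, R. Ge, and C. Jin, \emph{A local convergence theory for
mildly over-parameterized two-layer neural network}, arXiv:2102.02410 (2021).

\bibitem{Martin} S. Martin, F. Bach, and G. Biroli, \emph{On the impact of
overparameterization on the training of a shallow neural network in high
dimensions}, arXiv:2311.03794 (2023).

\bibitem{Davis} D. Davis, D. Drusvyatskiy, and L. Jiang, \emph{Gradient descent
with adaptive stepsize converges (nearly) linearly under fourth-order growth},
arXiv:2409.19791 (2024); D. Davis and D. Drusvyatskiy, \emph{A short proof of
near-linear convergence of adaptive gradient descent under fourth-order growth
and convexity}, arXiv:2604.13393 (2026).

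\bibitem{KMP} K. Kurdyka, T. Mostowski, and A. Parusi\'nski, \emph{Proof of the
gradient conjecture of R. Thom}, Ann. of Math. \textbf{152}, 763 (2000).

\bibitem{ChoiHung} B. Choi and P.-K. Hung, \emph{Thom's gradient conjecture for
nonlinear evolution equations}, arXiv:2405.17510 (2024).

\bibitem{Sussmann} H. J. Sussmann, \emph{Uniqueness of the weights for minimal
feedforward nets with a given input-output map}, Neural Networks \textbf{5}, 589
(1992).

\bibitem{Chen} J. Chen, \emph{Optimal rate of convergence for finite mixture
models}, Ann. Statist. \textbf{23}, 221 (1995).

\end{thebibliography}

\end{document}
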